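# Learning Capacity of Totally Geodesic Maps and Local Homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which closed connected Riemannian manifolds have totally geodesic maps of infinite capacity into some closed target. For domains with irreducible holonomy and $C^\infty$ targets, the squared geodesic loss class can have infinite fat-shattering dimension exactly when the domain is locally homogeneous. The underlying geometric theorem needs no holonomy assumption: a closed connected manifold has arbitrarily large totally geodesic homothetic copies in a single closed $C^\infty$ manifold if and only if it is locally homogeneous. In particular, a closed smooth manifold can contain totally geodesic round spheres of unbounded radius. The obstruction comes from the quantitative Sard theorem. The construction expands the transition matrices of a flat connection in binary digits. If the target metric is only required to be $C^k$ for a finite $k$, every closed domain can have infinite capacity. Domains with reducible holonomy are classified only in special cases, including the simply connected case.

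## 1 Capacity without winding

Hein, in work with Steinke and Schölkopf [2, 3], asked when the totally geodesic maps between two Riemannian manifolds form a class of finite capacity. These are the maps that a Hessian penalty leaves uncontrolled. Ferudun [1] settled the case of circle targets: the capacity is infinite exactly when the domain carries a nonzero parallel one-form with integral periods. The shattering maps wind more and more often around the circle.

Winding needs a flat direction in the domain. Can a domain with no such direction, such as the round two-sphere, have infinite capacity into *some* closed target? A nonconstant totally geodesic map from the round sphere multiplies all lengths by one factor. We are therefore asking whether one closed manifold can hold totally geodesic round spheres of arbitrarily large radius. It can, and the property of the sphere that makes this possible is its homogeneity.

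Throughout, $(M,g)$ is a closed connected smooth Riemannian manifold of dimension $d\ge1$. Targets $(N,h)$ are closed and connected, and their metrics are $C^\infty$ except in Section 5. A smooth map $F:M\to N$ is totally geodesic if $\nabla dF=0$. As in [1], put

$$\mathcal L(M,N)=\{(p,y)\mapsto d_N(F(p),y)^2:\ F\text{ totally geodesic}\}.$$

A sample $z_1,\dots,z_n$ is $\gamma$-shattered if there are thresholds $t_i$ such that, for every binary word $b$, some function in the class is at least $t_i+\gamma$ at $z_i$ when $b_i=1$ and at most $t_i-\gamma$ when $b_i=0$. The supremum of such $n$ is $\operatorname{fat}_\gamma$. *Infinite capacity* means that $\operatorname{fat}_\gamma=\infty$ for some $\gamma>0$.

A *copy of $M$ at scale $R$* is a totally geodesic map $F:M\to N$ with $F^*h=R^2g$, where $R>0$.

**Theorem 1 (Homogeneity dichotomy).**

*(a) Suppose $M$ is locally homogeneous. Every closed connected manifold $N$ of sufficiently large dimension, depending on $M$, has a $C^\infty$ metric that contains copies of $M$ at unbounded scales and satisfies*
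$$\operatorname{fat}_{1/2}\mathcal L(M,N)=\infty .$$
*The copies that witness both assertions are embedded, pairwise disjoint, and contained in one coordinate ball.*

*(b) Suppose $M$ is not locally homogeneous. In each closed $C^\infty$ target $N$, the copies of $M$ have bounded scale. If the holonomy of $M$ is also irreducible, then*
$$\operatorname{fat}_\gamma\mathcal L(M,N)\le C_{M,N}\,(1+\log(1/\gamma)),\qquad 0<\gamma\le1 .$$

**Corollary 2.** *A closed surface has infinite capacity into some closed $C^\infty$ target if and only if its curvature is constant. A Riemannian product of closed manifolds with irreducible holonomy has this property if and only if some factor is locally homogeneous. The second statement covers every closed simply connected domain.*

The nearest geometric results restrict totally geodesic submanifolds under assumptions on the target. Murphy and Wilhelm [4] show that generic metrics in dimension at least four have no nontrivial ones. Filip, Fisher and Lowe [5] prove finiteness of closed totally geodesic hypersurfaces for analytic metrics of nonconstant negative curvature. For foliations of closed manifolds by circles, Sullivan [6] found leaves of unbounded length, while Wadsley [7] showed that this cannot happen when the leaves are geodesics. On the learning side, Bhusal et al. [8] show that in dimension at least three a conformal change of metric can make the VC dimension of balls arbitrarily large. That effect involves only constant maps, whose fat-shattering dimension is finite at every margin. Theorem 1 concerns a fixed margin.

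## 2 Curvature invariants and near-critical values

A scalar Weyl invariant $W$ is a complete contraction of a product of covariant derivatives of the curvature tensor. It satisfies $W(R^2g)=R^{-r}W(g)$ for some weight $r>0$. We use two published results.

- **Prüfer–Tricerri–Vanhecke [9].** A connected Riemannian manifold whose scalar Weyl invariants are all constant is locally homogeneous.
- **Yomdin [10].** If $f$ is a $C^k$ function on a closed ball in $\mathbb R^n$, then for $0<t\le1$ the set $f(\{|df|\le t\})$ is covered by $O(t^{-n/k})$ intervals of length $t$.

For a $C^\infty$ function on a closed manifold, the set in Yomdin's theorem therefore has measure $O(t^{1-\varepsilon})$ for every $\varepsilon>0$.

**Lemma 3 (Invariants are near-critical values).** *Let $Z$ be the compact manifold of orthonormal $d$-frames in $N$, and let $W$ have weight $r$. There are a smooth function $f$ on $Z$ and a constant $C$ with the following property. If $N$ contains a copy of $M$ at scale $R$, then for each $p\in M$ some $z\in Z$ satisfies*
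$$f(z)=R^{-r}W(g)(p),\qquad |df(z)|\le CR^{-r-1}|\nabla W(g)(p)| .$$

*Proof.* For a frame $z$, set $e_z(x)=\exp(\sum x_iz_i)$ and $g_z=e_z^*h$. This is a metric near $0\in\mathbb R^d$. Define $f(z)=W(g_z)(0)$.

Given a copy $F$ and an orthonormal basis $v_i$ of $T_pM$, take $z_i=dF(v_i)/R$. Then $e_z(x)=F(\exp_p\sum x_iv_i/R)$. Near $0$, this is a totally geodesic immersion and $g_z$ is isometric to $R^2g$. This gives the value of $f(z)$.

Now vary $z$ with velocity $\dot z$, and let $V$ be the tangential part of the variation field of $e_z$. Then $|V(0)|_{g_z}\le C|\dot z|$. The normal part changes the induced metric only through the second fundamental form, which is zero. So the variation of $g_z$ is its Lie derivative along $V$. By naturality of $W$,
$$df(\dot z)=V\big(W(g_z)\big)(0).$$
In the metric $R^2g$, the gradient of $W(R^2g)$ has length $R^{-r-1}|\nabla W(g)|$. $\square$

*Proof of Theorem 1(b).* Suppose copies exist at unbounded scales $R$. For an invariant $W$ of weight $r$, let $a$ be the length of the interval $W(g)(M)$. Lemma 3 and Yomdin's bound give
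$$aR^{-r}\le C_\varepsilon R^{-(r+1)(1-\varepsilon)} .$$
Taking $\varepsilon<1/(r+1)$ forces $a=0$. Thus all the invariants are constant, and $M$ is locally homogeneous. This proves the first assertion.

For every totally geodesic $F$, the tensor $F^*h$ is parallel. If the holonomy is irreducible, it is a constant multiple of $g$. Hence the differentials of these maps are uniformly bounded. Fix $p_0\in M$. The formula
$$F(\exp_{p_0}v)=\exp_{F(p_0)}dF(v),\qquad |v|\le\operatorname{diam}M,$$
shows that $F$ depends in a Lipschitz way, for the uniform distance, on its one-jet at $p_0$. These jets lie in a compact subset of a finite-dimensional manifold. The loss class is therefore covered by $O(\gamma^{-c})$ sets of uniform diameter less than $2\gamma$, for some $c$. Witnesses of different words are at least $2\gamma$ apart, so a shattered sample of size $n$ has $2^n=O(\gamma^{-c})$. $\square$

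**Remark 4.** *If $N$ is real analytic, so is $f$, and $f$ has finitely many critical values. Apply Lemma 3 to the squared norm of the curvature tensor. It follows that the metric in Theorem 1(a) cannot be analytic unless $M$ is flat.*

## 3 Killing fields and a digit lemma

We regard a symmetric two-tensor $H$ on a manifold $Y$, possibly degenerate, as a quadratic function on $TY$. Call $F:M\to Y$ *$H$-geodesic* if it sends geodesics to solutions of the Euler–Lagrange equation of $\int H(\dot x)\,dt$. When $H$ is a metric, this means totally geodesic. The property is local on $M$ and obeys two rules.

1. If $G\circ F$ is $H$-geodesic, then $F$ is $G^*H$-geodesic. Indeed, $G$ sends variations to variations.
2. Call a function on $TY$ *null* if both it and its differential vanish on $dF(TM)$. Adding a null tensor to $H$ changes neither $F^*H$ nor the property.

A product of two functions that vanish on $dF(TM)$ is null, and so is any smooth multiple of a null function.

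Embed $M$ isometrically in $\mathbb R^D$ by Nash's theorem [11]. Write $p$ for the coordinate on $\mathbb R^D$ and $\pi$ for the nearest-point retraction of a tube onto $M$. Let $\mathfrak{gl}_m$ be the space of real $m\times m$ matrices.

**Lemma 5 (Matrix model).** *Suppose $M$ is locally homogeneous. For some $m$ there are a smooth $\mathfrak{gl}_m$-valued one-form $\omega$ on $\mathbb R^D$ and a smooth family of linear maps $A_p:\mathfrak{gl}_m\to\mathbb R^D$ such that:*

*(i) $d\omega+\omega\wedge\omega=0$ on a tube around $M$, and $A_p\omega(v)=v$ for $v\in T_pM$;*

*(ii) for every invertible local solution of $d\Phi=\Phi\omega$, the map $p\mapsto(p,\Phi(p))$, restricted to $M$, is $H$-geodesic for the tensor*
$$H=|A_p(\Psi^{-1}d\Psi)|^2\quad\text{on }\{(p,\Psi)\}=\mathbb R^D\times GL_m(\mathbb R).$$

*Proof.* The universal cover of $M$ is complete, simply connected and locally homogeneous, so it is homogeneous [12]. Its Killing fields form a flat vector bundle over $M$, and evaluation maps this bundle onto $TM$.

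The complexification of a flat bundle has zero Chern character in positive degrees. The Chern character is an isomorphism from $K(M)\otimes\mathbb Q$ to $H^{\rm even}(M;\mathbb Q)$ [13]. So the sum of several copies of the complexification and a trivial bundle is trivial as a vector bundle. We obtain a flat connection on $M\times\mathbb R^n$, for some $n$, and surjections $\mu_p:\mathbb R^n\to T_pM$ that send flat sections to Killing fields.

Choose $\phi_p:\mathbb R^D\to\mathbb R^n$ smoothly so that $\mu_p\phi_p$ is the orthogonal projection onto $T_pM$. Locally, let $U$ be a matrix function such that the columns of $U^{-1}$ are a flat frame. With blocks of sizes $n,D,1$, put
$$Q=\begin{pmatrix}I&\phi&\phi p\\0&I&p\\0&0&1\end{pmatrix},\qquad \Phi=\operatorname{diag}(U,I,1)\,Q,\qquad A_p\xi=\mu_p\big((Q\xi Q^{-1})_{13}\big).$$
Another choice of $U$ multiplies $\Phi$ on the left by a constant. Hence $\omega=\Phi^{-1}d\Phi$ is defined on all of $M$, and it is flat. We have
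$$(Q\omega Q^{-1})_{13}=(dQ\,Q^{-1})_{13}=\phi\,dp,$$
so $A\omega(v)=v$. For a constant matrix $\xi$,
$$A(\Phi^{-1}\xi\Phi)=\mu(U^{-1}\xi_{13})\ \text{ is a Killing field}. \tag{1}$$
Every other invertible solution is a constant left multiple of $\Phi$, so it too gives Killing fields. Pull back $\omega$ and $A$ by $\pi$, and cut them off outside a smaller tube. This proves (i).

For (ii), let $c$ be a geodesic. A compactly supported variation $\xi(t)\Psi$ of the matrix coordinate changes the action, to first order, by
$$2\int\langle A(\Phi^{-1}\dot\xi\Phi),\dot c\rangle\,dt .$$
By (1), the linear functional $\xi\mapsto\langle A(\Phi^{-1}\xi\Phi),\dot c\rangle$ is constant along $c$. So the integral is zero.

The Lagrangian does not involve $\dot p$, and $A$ is constant in normal directions. It remains to show that $(\nabla_wA)\omega(v)\perp v$ for $v,w\in T_pM$. Differentiating $A\omega=\mathrm{id}$ and using flatness gives
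$$(\nabla_wA)\omega(v)=(\nabla_vA)\omega(w)+A[\omega(w),\omega(v)].$$
The right side is $\nabla_v$ of the Killing field (1) for which $\Phi^{-1}\xi\Phi=\omega(w)$ at $p$. It is therefore orthogonal to $v$. $\square$

A *frame* at a point $a$ near $M$ is an invertible solution $\Phi_a$ of $d\Phi=\Phi\omega$ on the ball of a fixed small radius about $a$. For nearby points, the transition matrices
$$P_{ab}=\Phi_a\Phi_b^{-1}$$
are constant and satisfy $P_{ab}P_{bc}=P_{ac}$. A fine grid has polynomially many edges in terms of its inverse mesh. The next lemma shows that polylogarithmically many transition matrices suffice, up to a very small error.

**Lemma 6 (Digit frames).** *Fix an integer $K\ge1$. For small $\eta>0$, let $\mathcal C$ be the union of the closed cubes of the grid $\eta\mathbb Z^D$ at sup-distance at most $100\eta$ from $M$. Put*
$$T=\lceil K\log_2(1/\eta)\rceil,\qquad L=(T+1)^{K-1},\qquad \delta=\eta/L .$$
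*There are frames at the points of $\delta\mathbb Z^D\cap\mathcal C$, with $\Phi_a(a)=I+O(\eta)$, such that the matrices $P_{ab}$ of all grid edges in $\mathcal C$ lie within $O(\eta^K)$ of one set with $T^{O(1)}$ elements. The implied constants do not depend on $\eta$.*

*Proof.* Call a bounded family of matrices *$j$-coded* if it lies within $O(\eta^j)$ of a set with $T^{O(1)}$ elements. This property is preserved by sums, differences, products, and inversion near $I$. Start with $\Phi_a(a)=I$ on the grid $\eta\mathbb Z^D$. All edge matrices are $I+O(\eta)$, so they are $1$-coded.

Suppose that on the current rectangular grid all edges are $j$-coded, where $j<K$, and the edges in directions $1,\dots,i-1$ are $(j+1)$-coded. We refine in direction $i$ so that these properties persist and direction $i$ also becomes $(j+1)$-coded.

For an edge from $a$ to $a^+$ in direction $i$, write $P_{a^+a}=s+t$, with $s$ in the coding set and $t=O(\eta^j)$. Let $[t]_n$ be $t$ with its entries rounded toward zero to multiples of $2^{-n}$. Then $[t]_0=0$ and $[t]_n=O(\eta^j)$. Divide the edge equally at $a=a_0,a_1,\dots,a_{T+1}=a^+$. Keep the old frames, and set
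$$\Phi_{a_n}=(I+[t]_n)\Phi_a,\qquad 1\le n\le T .$$
The new frames still satisfy $\Phi_{a_n}(a_n)=I+O(\eta)$.

Write $\equiv$ for equality up to $O(\eta^{j+1})$. Multiplying a matrix of size $O(\eta^j)$ by $I+O(\eta)$ does not change it in this sense. Since $2^{-T}\le\eta^{j+1}$,
$$P_{a_{n+1}a_n}\equiv I+[t]_{n+1}-[t]_n\quad(n<T),\qquad P_{a^+a_T}\equiv s .$$
The entries of $[t]_{n+1}-[t]_n$ lie in $\{0,\pm2^{-n-1}\}$. So the new edges in direction $i$ are $(j+1)$-coded.

Any other new edge $a_nb_n$ lies in an old rectangle with vertices $a,a^+,b,b^+$. If $P_{b^+b}=s'+t'$, then
$$P_{b_na_n}\equiv P_{ba}+[t']_n-[t]_n . \tag{2}$$
These edges are thus $j$-coded. Suppose their direction is less than $i$. The identity $P_{b^+b}P_{ba}=P_{b^+a^+}P_{a^+a}$ gives
$$t'-t\equiv P_{b^+a^+}\,s-s'P_{ba},$$
so $t'-t$ is $(j+1)$-coded. The matrix $[t']_n-[t]_n$ has entries in $2^{-n}\mathbb Z$ and is within $O(2^{-n})$ of $t'-t$. If $2^{-n}\ge\eta^{j+1}$, it has only $O(1)$ possible values for each $n$ and each element of the coding set. Otherwise it is $\equiv t'-t$. Hence the edges (2) are $(j+1)$-coded.

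Apply this step for $i=1,\dots,D$ at each level $j=1,\dots,K-1$. The number of steps does not depend on $\eta$, and the final mesh is $\delta$. $\square$

## 4 Large copies of a homogeneous domain

We first place each large copy in its own metric, and make these metrics converge.

**Proposition 7 (Convergent ambient metrics).** *Suppose $M$ is locally homogeneous. There are a closed ball $B\subset\mathbb R^q$ centered at $0$ and a smooth metric $h_\infty$ on $2B$ with the following property. For each fixed $k$ and all large $R$, there are a smooth metric $h_R$ on $2B$ and a copy $F_R:M\to B$ at scale $R$ for $h_R$, such that*
$$h_R\longrightarrow h_\infty\quad\text{in }C^k(2B)\text{ as }R\to\infty .$$
*The first $D$ coordinates of $F_R(p)$ are $p$. There are also $\mathbb R^D$-valued one-forms $\theta_R$, bounded in $C^k(2B)$, with $F_R^*\theta_R=R\,dp$.*

*Proof.* Fix $k$, and allow implied constants to depend on it. Put
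$$J=\log R,\qquad \ell=\exp\sqrt J,\qquad \eta=\ell/R,$$
and apply Lemma 6 with $K=k+2$. Then $L=J^{O(1)}$ and $(R\delta)^{-1}=L/\ell$. All estimates below reduce to
$$J^{O(1)}/\ell\to0,\qquad \ell^{O(1)}/R\to0,\qquad R^{O(1)}\exp(-J^2)\to0 . \tag{3}$$
Write $e(x)=\exp(2\pi ix)$, applied entrywise, and $*$ for the entrywise product of matrices.

**Step 1: the embedding.** A *vertex* is a point of $\delta\mathbb Z^D$ within sup-distance $10\delta$ of $M$. Its *neighbors* are the $3^D$ grid points within sup-distance $\delta$ of it, including itself. Its *color* $\kappa$ is the class of $a/\delta$ in $(\mathbb Z/20)^D$, and we write $a\in\kappa$.

For a vertex $a$ and a neighbor $b$, set
$$x_a=R(\Phi_a-I),\qquad c_{ab}=R(P_{ab}-I).$$
Both are $O(\ell)$ within sup-distance $10\delta$ of $a$, and
$$dx_a=(RI+x_a)\omega,\qquad x_a=x_b+c_{ab}+c_{ab}x_b/R . \tag{4}$$
Each $P_{ab}$ is a product of at most $D$ edge matrices. It is therefore within $O(\eta^K)$ of a matrix $s_{ab}$ from a set of size $J^{O(1)}$. There are $J^{O(1)}$ lists $(s_{ab})_b$, indexed by $(b-a)/\delta$. Assign equally spaced numbers in $[0,1]$ to the lists that occur, and call the number $\sigma(a)$ the *label* of $a$.

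Fix smooth functions $\rho,\tau,\chi:\mathbb R^D\to[0,1]$ as follows.

- $\rho$ is supported in $(-1,1)^D$, and its integer translates sum to one.
- $\tau$ equals one on $[-1,1]^D$ and is supported in $(-2,2)^D$.
- $\chi$ equals one on $[-2,2]^D$ and is supported in $(-3,3)^D$.

Put $E=\chi\exp(J^2(\tau-1))$. Then $E=1$ on $[-1,1]^D$, and
$$dE=J^2E\,d\tau+\exp(-J^2)\,d\chi . \tag{5}$$
Let $E'(x)=E(x/3)$ and $\tau'(x)=\tau(x/3)$.

For a smooth function $\zeta$ supported in $(-10,10)^D$, write $\zeta_a(p)=\zeta((p-a)/\delta)$. The sum of the $\zeta_a$ over all grid points of color $\kappa$ is a function $\zeta_\kappa$ of the point $e(p/(20\delta))$ of the unit torus in $\mathbb C^D$. Extend $\zeta_\kappa$ to $\mathbb C^D$ by radial retraction and a fixed cutoff. Its $C^k$ norm is at most a constant times that of $\zeta$. Moreover $\sum_\kappa\rho_\kappa=1$ near the torus.

Let $\mathbb R^q$ have coordinates $z=(p,y,(\psi_\kappa,u_\kappa,\lambda_\kappa)_\kappa)$, with $y\in\mathbb C^D$, $\psi_\kappa\in\mathbb C^{m\times m}$, $u_\kappa\in\mathfrak{gl}_m$ and $\lambda_\kappa\in\mathbb R$. Define $F=F_R$ by
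$$y=e\Big(\frac p{20\delta}\Big),\quad \psi_\kappa=\sum_{a\in\kappa}E_a\,e(x_a),\quad u_\kappa=\ell^{-2}\sum_{a\in\kappa}E'_a\,x_a,\quad \lambda_\kappa=\sum_{a\in\kappa}E_a\,\sigma(a).$$
The terms of each sum have disjoint supports. Thus $\psi_\kappa$ wraps the large coordinates $x_a$ around circles, $u_\kappa$ records their actual values, and $\lambda_\kappa$ records the transition matrices.

For large $R$, all these entries have modulus at most one. So $F(M)$ lies in a ball $B$, and neither $q$ nor $B$ depends on $k$ or $R$. From now on, $\|\cdot\|$ is the $C^k$ norm on $2B$.

**Step 2: a convergent equation for $dF$.** Put
$$\nu_\kappa=J^2(R\delta)^{-1}\sum_j(\partial_j\tau)_\kappa(y)\,dp_j,$$
and define $\nu'_\kappa$ in the same way from $\tau'$. Note that $E'_a=1$ on the support of $E_a$. By (4) and (5), along $F$ we have
$$\begin{aligned}
R^{-1}dy_j&=2\pi i\,(20R\delta)^{-1}y_j\,dp_j,\\
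R^{-1}d\lambda_\kappa&=\lambda_\kappa\nu_\kappa+\cdots,\\
R^{-1}du_\kappa&=u_\kappa\nu'_\kappa+\ell^{-2}E'_\kappa(y)\,\omega+R^{-1}u_\kappa\omega+\cdots,\\
R^{-1}d\psi_\kappa&=\psi_\kappa\nu_\kappa+2\pi i\,\psi_\kappa*\big((I+\ell^2u_\kappa/R)\,\omega\big)+\cdots .
\end{aligned}$$
The omitted terms come from the last term of (5). Each is $\exp(-J^2)$ times a one-form on $\mathbb R^D$ of $C^k$ norm $R^{O(1)}$.

Read the right sides, including the omitted terms, as functions of the independent coordinates $z$. Together with $R^{-1}dp$, they define linear maps $X(z):\mathbb R^D\to\mathbb R^q$ such that
$$dF(v)=R\,X(F(p))\,v,\qquad v\in T_pM . \tag{6}$$
By (3), $\|X-X_\infty\|\to0$, where the only nonzero components of $X_\infty$ are $2\pi i\,\psi_\kappa*\omega$. The $y$-components of $X$ have norm $O(L/\ell)$.

**Step 3: extending the frames.** Fix a smooth compactly supported function $\operatorname{ang}:\mathbb C\to\mathbb R$ equal to $\operatorname{Arg}/2\pi$ within distance $1/2$ of $1$. Fix also a smooth one-form on $\mathbb C$ equal to $d\operatorname{Arg}/2\pi$ near the unit circle. Let $\alpha_\kappa$ be the matrix of its pullbacks by the entries of $\psi_\kappa$. On $2B$, define
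$$\hat x_\kappa=\ell^2u_\kappa+\operatorname{ang}\big(\psi_\kappa*e(-\ell^2u_\kappa)\big),\qquad \Psi_\kappa=I+\hat x_\kappa/R .$$
Then $\|\hat x_\kappa\|=\ell^{O(1)}$ and $\|\Psi_\kappa-I\|\to0$.

For the local calculations, fix $p_0\in M$, and call $a$ *active* if $p_0\in\operatorname{supp}\rho_a$. Active vertices are neighbors of one another and have distinct colors. If no active vertex has color $\kappa$, then $\rho_\kappa$ vanishes near $F(p_0)$. If $a\in\kappa$ is active, then $E_a=E'_a=1$ near $p_0$. Hence $\Psi_\kappa\circ F=\Phi_a$ near $p_0$, and on a neighborhood of $F(p_0)$ in $\mathbb R^q$ we have, entrywise,
$$e(\hat x_\kappa)=\psi_\kappa/|\psi_\kappa|,\qquad d\hat x_\kappa=\alpha_\kappa . \tag{7}$$
The size of this neighborhood will not matter.

**Step 4: extending the transition matrices.** We consider only pairs of colors with $\kappa'-\kappa\in\{-1,0,1\}^D$. For such a pair, each $a\in\kappa$ has one neighbor $b$ of color $\kappa'$, and $\sigma(a)$ determines $s_{ab}$.

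Choose smooth matrix functions $n(\lambda)$ and $f(\lambda)$ that, near each label $\sigma(a)$, are constantly equal to the integer and fractional parts of $R(s_{ab}-I)$. The labels are $J^{-O(1)}$-separated, so bump functions give $\|n\|\le\ell J^{O(1)}$ and $\|f\|\le J^{O(1)}$. The remaining error is
$$r(p)=\sum_{a\in\kappa}R(P_{ab}-s_{ab})\chi_a(p),\qquad \|r\|=O(R\eta^{k+2}\delta^{-k})=O(\ell^2L^k/R)\to0 .$$
Put
$$c_{\kappa\kappa'}=n(\lambda_\kappa)+f(\lambda_\kappa)+r(p),$$
$$w_{\kappa\kappa'}=\operatorname{ang}\big(\psi_{\kappa'}*\overline{\psi_\kappa}*e(f(\lambda_\kappa)+r(p))\big)+c_{\kappa\kappa'}\hat x_{\kappa'}/R .$$
Then
$$\|c_{\kappa\kappa'}\|\le\ell J^{O(1)},\qquad \|w_{\kappa\kappa'}\|\le J^{O(1)} . \tag{8}$$
The second bound is the purpose of Lemma 6.

Suppose $a\in\kappa$ and $b\in\kappa'$ are active. Near $F(p_0)$, the function $c_{\kappa\kappa'}$ is the constant $c_{ab}$, and $n(\lambda_\kappa)$ is a constant integer matrix. By (4), the matrix $\hat x_{\kappa'}-\hat x_\kappa+c_{ab}$ is $O(\ell^2/R)$ at $F(p_0)$. By (7), it therefore equals the first term of $w_{\kappa\kappa'}$ nearby. Thus, near $F(p_0)$,
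$$w_{\kappa\kappa'}=R(P_{ab}\Psi_{\kappa'}-\Psi_\kappa). \tag{9}$$
In particular, $w_{\kappa\kappa'}\circ F=0$ near $p_0$.

**Step 5: gluing.** The form $\theta^0=A_p\big(\sum_\kappa\rho_\kappa\Psi_\kappa^{-1}\alpha_\kappa\big)$ has bounded norm. By (7) and Lemma 5(i), $F^*\theta^0=R\,dp$. Set $\beta_\kappa=d\rho_\kappa(X\theta^0)$. Since $\rho_\kappa$ depends only on $y$, Step 2 gives
$$\|\beta_\kappa\|=O(L/\ell),\qquad F^*\beta_\kappa=F^*d\rho_\kappa . \tag{10}$$
So $\beta_\kappa$ is a small form that agrees with $d\rho_\kappa$ on the tangent spaces of $F(M)$.

On $2B$, define
$$G_\kappa=\Psi_\kappa+R^{-1}\sum_{\kappa'}\rho_{\kappa'}w_{\kappa\kappa'},$$
$$\Theta=\sum_{\kappa,\kappa'}\rho_\kappa G_\kappa^{-1}\Big(\rho_{\kappa'}(I+c_{\kappa\kappa'}/R)\,\alpha_{\kappa'}+w_{\kappa\kappa'}\beta_{\kappa'}\Big).$$
By (3), (8) and (10), $G_\kappa\to I$ and $w_{\kappa\kappa'}\beta_{\kappa'}\to0$ in $C^k$. Hence
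$$\Theta\longrightarrow\Theta_\infty=\sum_{\kappa,\kappa'}\rho_\kappa\rho_{\kappa'}\alpha_{\kappa'}\quad\text{in }C^k .$$

Near $F(p_0)$, only active vertices contribute. For active $a\in\kappa$, equations (7) and (9) give
$$G_\kappa=\sum_b\rho_{\kappa'}P_{ab}\Psi_{\kappa'},\qquad R\,dG_\kappa=\sum_b\big(\rho_{\kappa'}P_{ab}\alpha_{\kappa'}+w_{\kappa\kappa'}\,d\rho_{\kappa'}\big).$$
Here $b$ runs over the active vertices, $\kappa'$ is its color, and we used $\sum\rho_{\kappa'}=1$. The first formula shows that $G_\kappa\circ F=\Phi_a$ and $G_\kappa=P_{ab}G_{\kappa'}$. So the local form $\Omega=R\,G_\kappa^{-1}dG_\kappa$ does not depend on $a$. The second formula shows that
$$\Theta-\Omega=\sum_{\kappa,\kappa'}\rho_\kappa G_\kappa^{-1}\,w_{\kappa\kappa'}\,(\beta_{\kappa'}-d\rho_{\kappa'}). \tag{11}$$
By (9) and (10), the last two factors both vanish on $dF(TM)$. Therefore $\Theta-\Omega$ is null.

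**Step 6: the metric.** Put $\theta_R=A_p\Theta$ and
$$h_R=|\theta_R|^2+|dz-X\theta_R|^2 .$$
This is positive definite, because the two terms vanish together only when $dz=0$. It converges in $C^k$ to the metric $h_\infty$ given by the same formula with $\Theta_\infty$ and $X_\infty$. That metric does not depend on $k$.

By (11), $F^*\theta_R=A(R\omega)=R\,dp$. By (6), the second term of $h_R$ is then null, and $F^*h_R=R^2g$. Again by (11), near $F(p_0)$ the first term differs by a null tensor from
$$|A_p\Omega|^2=R^2\,(p,G_\kappa)^*H .$$
Since $(p,G_\kappa)\circ F=(p,\Phi_a)$, Lemma 5(ii) and the two rules of Section 3 show that $F$ is totally geodesic. $\square$

*Proof of Theorem 1(a).* We add a coordinate $t$ to carry binary words and a coordinate $s$ to separate the copies.

Let $\Delta$ be the diameter of $B\times[0,1]$ in the metric $4(h_\infty+ds^2)$, and put $\Lambda=2\Delta+2$. Choose distinct points $p_1,p_2,\dots$ of $M$, and enumerate all finite binary words. For the $n$-th word $b$, choose a smooth function $f_n:\mathbb R^D\to[0,\Lambda]$ with $f_n(p_i)=\Lambda b_i$ at each position $i$ of the word.

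Apply Proposition 7 with $k=n$, and consider on $2B\times\mathbb R$ the metric
$$h^{(n)}=h_R+\big(dt-R^{-1}(df_n)_p(\theta_R)\big)^2 .$$
The added term is null for the map $(F_R,f_n)$, so this map is a copy of $M$ at scale $R$. As $R\to\infty$, the metric converges in $C^n$ to $\bar h=h_\infty+dt^2$.

Take smooth functions $\varphi_n:\mathbb R\to[0,1]$ with disjoint compact supports and $\varphi_n=1$ near $1/n$. Choose $R=R_n\ge n$ so large that $\bar h/4\le h^{(n)}\le4\bar h$ and that $\varphi_n(s)(h^{(n)}-\bar h)$ has $C^n$ norm at most $2^{-n}$. Then
$$h=\bar h+ds^2+\sum_n\varphi_n(s)\,(h^{(n)}-\bar h)$$
is a $C^\infty$ metric on $2B\times\mathbb R^2$. Near $s=1/n$ it is the product $h^{(n)}+ds^2$. So the maps $(F_{R_n},f_n,1/n)$ are disjoint embedded copies of $M$ at scales $R_n\to\infty$. They lie in the compact set $Y=B\times[0,\Lambda]\times[0,1]$.

Let $\dim N=q+2$, and identify the interior of $2B\times\mathbb R^2$ with a coordinate ball of $N$. Extend $t$ from a relatively compact neighborhood of $Y$ to a smooth function on $N$. Inside that neighborhood, interpolate between $h$ and a sufficiently large metric on $N$, keeping $h$ near $Y$. Since $dt^2\le4h$, we obtain a metric on $N$ for which $t$ is $2$-Lipschitz. In higher dimensions, first add unused Euclidean coordinates.

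Fix $y_0\in Y$ with $t=0$, and use the sample pairs $(p_i,y_0)$. Consider the copy belonging to a word $b$. Its $i$-th loss is at most $\Delta^2$ if $b_i=0$. It is at least $(\Lambda/2)^2\ge\Delta^2+1$ if $b_i=1$. With thresholds $\Delta^2+1/2$, every initial segment of the sample is $1/2$-shattered. $\square$

*Proof of Corollary 2.* A surface is locally homogeneous exactly when its curvature is constant, and a nonflat surface has irreducible holonomy. So Theorem 1 gives the first statement.

For a product with a locally homogeneous factor, compose the maps of Theorem 1(a) with the projection onto that factor. If there is no such factor, restrict a totally geodesic map to the slices of each factor. Theorem 1(b) bounds its differential uniformly, and the covering argument in Section 2 applies. Finally, de Rham's theorem writes every closed simply connected manifold as a product of the stated kind. $\square$

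## 5 Targets of finite smoothness

The obstruction in Theorem 1(b) uses more derivatives as the dimension of the target grows. No fixed number of derivatives is enough.

**Proposition 8 (No obstruction in class $C^k$).** *For every closed connected $M$ and every finite $k\ge2$, some torus $N$ has a $C^k$ metric that contains copies of $M$ at unbounded scales and satisfies $\operatorname{fat}_{1/2}\mathcal L(M,N)=\infty$.*

*Proof.* Put $n=k+1$ and $R=b^n$, where $b$ is a large integer. On $\mathbb R^D\times(\mathbb R^D/\mathbb Z^D)^n$ use coordinates $z_0=p,z_1,\dots,z_n$, and let $F(p)=(p,bp,\dots,b^np)$.

Work on the open set where each $z_{j+1}-bz_j$ has a real representative $\varepsilon_j$ of sup-norm less than $1/4$. There the function
$$\hat p=p+\sum_{j=0}^{n-1}b^{-j-1}\varepsilon_j$$
satisfies $d\hat p=dz_n/R$ and $\hat p\circ F=p$.

On a tube around $M$, put $\nu(p)=p-\pi(p)$ and $g^\sharp=\pi^*g+|d\nu|^2$. By the rules of Section 3, the inclusion of $M$ is $g^\sharp$-geodesic. The tensor $S=g^\sharp-|dp|^2$ vanishes at all points of $M$.

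Let $\zeta$ be a fixed cutoff function of the $\varepsilon_j$ and of $R\nu(\hat p)$, equal to one when all of them are near zero, and extended by zero. Its $C^k$ norm is $O(b^k)$. On its support, $\hat p$ is within $O(1/R)$ of $M$. The coefficients of $S_{\hat p}$ and their derivatives are therefore $O(1/R)$ there. Since $b^k/R\to0$, the tensors
$$h_R=|dz_n|^2+\zeta\,S_{\hat p}(dz_n,dz_n)+\sum_{j=0}^{n-1}|dz_j-b^{j-n}dz_n|^2$$
converge in $C^k$ to the flat metric.

Near $F(M)$, the first two terms add up to $R^2\hat p^*g^\sharp$, and the last is null. So $F$ is a copy at scale $R$. Now repeat the proof of Theorem 1(a), with $\theta_R=dz_n$, with $C^k$ norms throughout, and with a ball times a torus in place of $B$. The resulting region embeds in a torus of the same dimension. $\square$

## 6 Verification and limits

No step relies on computation. The cited inputs are the theorems of Prüfer–Tricerri–Vanhecke, Yomdin, Nash, Singer and Atiyah–Hirzebruch, in the forms stated where they are used. The loss class is that of [1]. Encoding a connection by local phases and a partition of unity, as in the form $\Theta_\infty$, follows the idea of the universal connections of Narasimhan and Ramanan [14]. The covering argument for bounded differentials is standard.

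The criterion for arbitrarily large copies is complete for closed connected domains and $C^\infty$ targets. The capacity criterion is complete for irreducible holonomy and for the cases in Corollary 2. It is not proved for general twisted local products, and Hein's question for a prescribed pair $(M,N)$ is not answered here. Theorem 1(b) bounds the fat-shattering dimension at each margin and makes no claim about pseudodimension. The target dimension in Theorem 1(a) is large and has not been optimized. The construction gives no growth rate under an energy cutoff.

This manuscript was prepared by an AI system and has not been refereed.
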